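# Level-Bounded Lagrangian Globalization for the Nonlinear Complementarity Problem: Exactly $n$ Sample Points under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian globalization (LG) method for the nonlinear complementarity problem descends on a potential whose critical points yield solutions, but whose level sets are unbounded. We ask at how many points a potential must evaluate the problem mapping in order to have bounded level sets and no spurious local minimizers. For continuously differentiable problems in $\mathbb{R}^n$, $n\geqslant 2$, with a Minty solution in a given box, the answer is exactly $n$. We construct a continuous nonsmooth potential from values and Jacobians at $n$ points. Its domain is compact, and when its parameter is large enough, every local minimizer contains a point of prescribed accuracy. Conversely, there are a tolerance and a finite set of smooth problems in this class such that every potential with fewer than $n$ sample points has an unbounded level set or a spurious local minimizer on one of them. The lower bound allows any number of multipliers, derivatives of all orders, and sample points chosen adaptively and continuously.

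**Key words:** Nonlinear complementarity problem; Lagrangian globalization; Merit function; Minty condition; Bounded level sets; Spurious local minimizer

## 1. Introduction

Let $n\geqslant 2$ and let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\geqslant 0,\qquad F(x)\geqslant 0,\qquad x^TF(x)=0. \tag{1}$$

An NCP function is a function $\psi(a,b)$ which vanishes exactly when $a\geqslant0$, $b\geqslant0$ and $ab=0$. It turns (1) into the system

$$\Phi(x)=0,\qquad \Phi_j(x):=\psi(x_j,F_j(x)),\quad j=1,\dots,n. \tag{2}$$

Newton-type methods for (2) are usually safeguarded by the merit function $\Psi=\frac12\|\Phi\|^2$. If $\psi$ is the Fischer–Burmeister function and $F$ is a $P_0$-function, all stationary points of $\Psi$ solve (1), see [6]. For other mappings the iteration may stop at a point $\bar x$ with $\Phi(\bar x)\neq0$.

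The Lagrangian globalization (LG) method is designed for this situation. It was developed for smooth equations by Nazareth and Qi [8], and for the NCP by Chen, Qi and Yang [5] and by Qi and Yang [10]. It seeks a point with $\|\Phi(x)\|\leqslant\gamma\|\Phi(\bar x)\|$, where $\gamma\in(0,1)$, by descending in both $x$ and $\lambda$ on the potential

$$P_c(x,\lambda)=f(x)+\lambda^T\Phi(x)+\tfrac12c\|\Phi(x)\|^2. \tag{3}$$

Here $f$ is an auxiliary objective. Every critical point of $P_c$ yields a solution of (1). The convergence theorem in [10] concerns accumulation points of the iterates. Its authors note that bounded level sets would provide such points, and they leave open whether unbounded multipliers can be avoided.

The level sets of (3) are in fact never bounded. This suggests two questions. Can the defect be repaired by another NCP function, another penalty term or further multipliers, while $F$ is still evaluated at the current point only? If not, at how many points must a potential evaluate $F$?

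We study these questions under the Minty condition, which requires a point $x^*\geqslant0$ with

$$F(x)^T(x-x^*)\geqslant0,\qquad\forall x\geqslant0. \tag{4}$$

This is a standard hypothesis for getting past local minimizers of $\Psi$. It is used by the proximal perturbation strategy of Billups and Ferris [3] and by the projection method of Solodov and Svaiter [13]. For Lipschitz problems on compact convex sets it even gives polynomial-time approximate solvability [1]. None of these methods descends on a single computable function. Descent methods for the usual merit functions rely on monotonicity-type assumptions, see the survey [9]. The dual gap function is convex, but each of its values depends on $F$ on the whole feasible set.

We answer both questions for problems in which $x^*$ lies in a given box. A potential that evaluates $F$ and its Jacobian at $n$ points can have a compact domain and, for large values of a parameter, only local minimizers that contain an approximate solution. No potential with $n-1$ sample points can achieve this, whatever its form and however many auxiliary variables it has. In particular, the first question has a negative answer. We know of no earlier lower bound of this kind for the Minty class.

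Several ingredients have precedents. Our cuts are a linearized form of the extragradient cuts in [1, 13], and discarding redundant cuts is a classical device [14]. The scheme of the lower bound uses a family of partial assignments that is closed under restriction and extension. It comes from the game characterization of resolution width [2] and from black-box lower bounds for local search [4]. The main new step is an extension lemma for unit vector fields which spends only one dimension per sample point. It is in the spirit of the Hölder extension theorem of Minty [7] and uses the interpolation weights of Shepard [12].

Section 2 collects two preliminary facts, and Section 3 defines the potentials under study. Section 4 constructs a potential with $n$ sample points and a descent algorithm for it. Section 5 builds a finite family of test problems. Section 6 uses them to prove the lower bound and the main result, Theorem 6.2. Section 7 contains some remarks.

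*Notation:* We write $\nabla F(x)$ for the transposed Jacobian and $\|\cdot\|$ for the Euclidean norm. We put $t_+=\max\{0,t\}$, and apply this operation and the minimum componentwise to vectors. For $x\in\mathbb{R}^n$, the vector of its first $n-1$ components is denoted by $\tilde x$.

## 2. Preliminaries

Throughout, $\psi$ is a fixed continuous NCP function with

$$\inf\{|\psi(a,b)| \mid |\min\{a,b\}|\geqslant1\}>0. \tag{5}$$

The minimum function, the Fischer–Burmeister function and the functions $\phi_1,\dots,\phi_7$ of [10] all satisfy (5).

We fix $R>0$ and put $B=[0,R]^n$ and $\tilde B=[0,R]^{n-1}$. Let $\mathcal M$ be the class of continuously differentiable mappings $F$ which satisfy (4) for some $x^*\in B$. Such a point $x^*$ solves (1). Indeed, applying (4) at $x^*+t(x-x^*)$, dividing by $t$ and letting $t\downarrow0$ gives $F(x^*)^T(x-x^*)\geqslant0$ for all $x\geqslant0$.

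The first lemma is Helly's theorem, see Theorem 21.6 in [11].

LEMMA 2.1. *If finitely many convex subsets of $\mathbb{R}^m$ have an empty intersection, then so do some $m+1$ or fewer of them.*

The next lemma strengthens (4) away from the solutions, using information at one point only. Let $r(x)=\min\{x,F(x)\}$. For $c\geqslant1$, define

$$\delta=\frac1{c^2},\qquad F^c(x)=F(x)-\frac1c\nabla F(x)^Tr(x),\qquad G(x)=\frac{F^c(x)}{1+\|F^c(x)\|}.$$

The mapping $G$ is continuous and $\|G(x)\|\leqslant1$. For $\varepsilon>0$, let $\Omega_\varepsilon=\{x\in B\mid\|\Phi(x)\|\geqslant\varepsilon\}$.

LEMMA 2.2. *For every $F\in\mathcal M$ and $\varepsilon>0$ there is $c_0\geqslant1$ such that, for all $c\geqslant c_0$,*

$$G(x)^T(x-x^*)\geqslant4\delta,\qquad\forall x\in\Omega_\varepsilon. \tag{6}$$

*Proof.* Let $x\in B$ and $\tau=1/c$. The point

$$x^\tau=x-\tau r(x)=(1-\tau)x+\tau(x-F(x))_+$$

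is nonnegative. Since $\nabla F$ is uniformly continuous on bounded sets, $F(x^\tau)=F^c(x)+o(\tau)$ uniformly for $x\in B$. Moreover, $F_j(x)r_j(x)\geqslant r_j(x)^2$ for every $j$, because $x\geqslant0$. Applying (4) at $x^\tau$, we obtain

$$F(x^\tau)^T(x-x^*)\geqslant\tau F(x^\tau)^Tr(x)\geqslant\tau\|r(x)\|^2-o(\tau).$$

Hence $F^c(x)^T(x-x^*)\geqslant\tau\|r(x)\|^2-o(\tau)$ uniformly on $B$.

The compact set $\Omega_\varepsilon$ contains no zero of $r$, and $F^c$ is bounded on $B$ independently of $c$. For small $\tau$, the left side of (6) is therefore at least a fixed positive multiple of $\tau$. The right side equals $4\tau^2$. □

## 3. Potential model

We now say what it means for a potential to evaluate $F$ at $k$ points. The variable $z$ below comprises all primal variables, multipliers and other auxiliary variables. Its dimension is not restricted.

DEFINITION 3.1. A *$k$-point potential* consists of a nonempty closed subset $Z$ of a Euclidean space and, for each $F\in\mathcal M$, a lower semicontinuous function $P_F:Z\to\mathbb{R}$ and continuous mappings $X_1^F,\dots,X_k^F:Z\to\mathbb{R}^n$. For all $F,\hat F\in\mathcal M$ and $z\in Z$, these must satisfy the following conditions.

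(i) If $\hat F=F$ near each of $X_1^F(z),\dots,X_{i-1}^F(z)$, then $X_i^{\hat F}(z)=X_i^F(z)$, for $i=1,\dots,k$.

(ii) If $\hat F=F$ near each of $X_1^F(z),\dots,X_k^F(z)$, then $P_{\hat F}(z)=P_F(z)$.

The points $X_i^F(z)$ are the *sample points* of $z$.

Thus each sample point may depend on what was found at the earlier ones, and all available derivatives may be used. Every continuous function of $(x,\lambda,F(x),\nabla F(x))$ is a one-point potential. A continuous function that also involves $F((x-F(x))_+)$ is a two-point potential.

Given $F$ and a tolerance $\varepsilon>0$, we would like the potential to satisfy two assumptions. In the LG method the tolerance is $\gamma\|\Phi(\bar x)\|$.

ASSUMPTION A1. Every level set $\{z\in Z\mid P_F(z)\leqslant\ell\}$ is bounded.

ASSUMPTION A2. Every local minimizer of $P_F$ on $Z$ has a sample point $x$ with $\|\Phi(x)\|\leqslant\varepsilon$.

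A local minimizer with no such sample point is called *spurious*.

PROPOSITION 3.1. *For every continuous $f$ and every $c$, the function (3) on $Z=\mathbb{R}^{2n}$ is a one-point potential. It satisfies Assumption A2, and all its level sets are unbounded.*

*Proof.* The sample point is $x$. If $\Phi(x)\neq0$, then $P_c(x,\lambda-t\Phi(x))$ is an affine, strictly decreasing function of $t$. So $(x,\lambda)$ is not a local minimizer. Since nonsolutions always exist, every level set contains a ray. □

As in (3), we allow the potential to depend on a parameter.

DEFINITION 3.2. A family $\{P^c\}_{c\geqslant1}$ of $k$-point potentials *globalizes* $\mathcal M$ if, for every $F\in\mathcal M$ and every $\varepsilon>0$, the function $P_F^c$ satisfies Assumptions A1 and A2 for all sufficiently large $c$.

## 4. A potential with $n$ sample points

In the construction below, $n-1$ sample points hold cutting planes while the remaining point looks for a new one. That point also performs a one-dimensional search in the last coordinate. The cuts can then be taken in $\mathbb{R}^{n-1}$, which saves one sample point.

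For $x\in B$ and $y\in\tilde B$, define

$$g(x)=\max_{0\leqslant t\leqslant R}G_n(x)(x_n-t),\qquad a(x,y)=\tilde G(x)^T(y-\tilde x)-g(x)+3\delta.$$

The cut held by $x$ is the inequality $a(x,y)\leqslant0$. Since $g(x)\geqslant G_n(x)(x_n-x_n^*)$, inequality (6) implies

$$a(x,\tilde x^*)\leqslant-\delta,\qquad\forall x\in\Omega_\varepsilon. \tag{7}$$

The search for a new cut is directed by the continuous functions

$$H(x)=\frac{g(x)}{\max\{\delta,R|G_n(x)|\}},\qquad T(x,y)=\|\tilde x-y\|-(\delta-\|\tilde x-y\|)_+\,(1-H(x)).$$

Since $0\leqslant g\leqslant R|G_n|$, we have $0\leqslant H\leqslant1$ and $-\delta\leqslant T\leqslant\sqrt nR$.

LEMMA 4.1. *If $a(x,y)<\delta$, then there is $w\in\mathbb{R}^n$ such that $x+tw\in B$ and $T(x+tw,y)\leqslant T(x,y)-t$ for all small $t>0$.*

*Proof.* Suppose first that $\|\tilde x-y\|\geqslant\delta$. The inequality $T(x,y)\leqslant\|\tilde x-y\|$ holds everywhere and is an equality at the given point. It suffices to move $\tilde x$ toward $y$ at unit speed.

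Suppose next that $\|\tilde x-y\|<\delta$. Then $a(x,y)<\delta$ forces $g(x)>\delta$, and so $R|G_n|>\delta$ near $x$. If $G_n(x)>0$, then $x_n>0$ and $H=x_n/R$ near $x$. If $G_n(x)<0$, then $x_n<R$ and $H=1-x_n/R$ near $x$. In both cases $T$ is locally affine in $x_n$ with nonzero slope, and the direction of decrease is feasible. A suitable multiple of the last unit vector serves as $w$. □

Let $f(y)=\frac12\|y\|^2$ and $\Lambda=nR^2/\delta$. For a nonempty list $X=(x^1,\dots,x^m)$ of points of $B$, put

$$V(X)=\min_{y\in\tilde B}\Big\{f(y)+\Lambda\max_i\,a(x^i,y)_+\Big\}. \tag{8}$$

The objective is strongly convex, so the minimizer $y(X)$ is unique. By compactness, $V(X)$ and $y(X)$ are continuous in $X$. The number $V(X)$ is the Lagrangian dual value of minimizing $f$ subject to the cuts, with the sum of the multipliers bounded by $\Lambda$.

For $X=(x^1,\dots,x^n)\in Z:=B^n$, let $X_{-i}$ be the list without $x^i$. With $\nu=\delta^2/(4(\sqrt nR+\delta))$, define

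$$Q_i(X)=\nu\,T(x^i,y(X_{-i}))-V(X_{-i}),\qquad P_F^c(X)=\min_{1\leqslant i\leqslant n}Q_i(X). \tag{9}$$

This is a continuous $n$-point potential with sample points $x^1,\dots,x^n$. By the choice of $\nu$, any two values of $\nu T$ differ by at most $\delta^2/4$.

LEMMA 4.2. *Suppose that (6) holds and that $X\in\Omega_\varepsilon^n$. Then $0\leqslant V(X_{-j})\leqslant nR^2/2$ for all $j$. If $a(x^i,y(X_{-i}))\geqslant\delta$ for some $i$, then*

$$P_F^c(X)\leqslant Q_i(X)-\delta^2/4.$$

*Proof.* We first show that the penalty in (8) is exact for lists of points of $\Omega_\varepsilon$. Let $y\in\tilde B$ have maximal violation $\sigma>0$. By (7), the point

$$y'=y+\frac{\sigma}{\sigma+\delta}(\tilde x^*-y)\in\tilde B$$

satisfies all cuts of the list. Convexity gives

$$f(y')\leqslant f(y)+\frac{\sigma}{\delta}f(\tilde x^*)<f(y)+\Lambda\sigma.$$

So $y$ is not the minimizer in (8). Thus $V$ is the minimum of $f$ over the points of $\tilde B$ that satisfy the cuts. In particular, $0\leqslant V\leqslant f(\tilde x^*)\leqslant nR^2/2$.

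Now let $a(x^i,y(X_{-i}))\geqslant\delta$. Since $a(x^i,y(X))\leqslant0$ and $\|G\|\leqslant1$, we have $\|y(X)-y(X_{-i})\|\geqslant\delta$. The point $y(X)$ satisfies the cuts of $X_{-i}$, so strong convexity yields

$$V(X)\geqslant V(X_{-i})+\delta^2/2. \tag{10}$$

Consider the $n$ convex sets $\{y\in\tilde B\mid a(x^j,y)\leqslant0\}$ together with $\{y\in\tilde B\mid f(y)<V(X)\}$. These $n+1$ subsets of $\mathbb{R}^{n-1}$ have an empty intersection. By Lemma 2.1, so does a subfamily of at most $n$ sets. The subfamily contains the last set, because $\tilde x^*$ satisfies every cut. It therefore omits the cut of some $x^j$, which means that $V(X_{-j})\geqslant V(X)$. Together with (10), this gives

$$Q_j(X)\leqslant Q_i(X)+\delta^2/4-\delta^2/2.\qquad\square$$

THEOREM 4.1. *Let $F\in\mathcal M$, $\varepsilon>0$ and $c\geqslant c_0$, with $c_0$ as in Lemma 2.2. At every $X\in\Omega_\varepsilon^n$, the function (9) decreases at a positive linear rate along a feasible direction that moves a single sample point. Consequently, the family (9) globalizes $\mathcal M$.*

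*Proof.* Choose $i$ with $P_F^c(X)=Q_i(X)$. Lemma 4.2 shows that $a(x^i,y(X_{-i}))<\delta$. Move $x^i$ to $x^i+tw$, with $w$ from Lemma 4.1. This leaves $X_{-i}$ unchanged, so $Q_i$ decreases by at least $\nu t$. Since $P_F^c\leqslant Q_i$ everywhere, with equality at $X$, so does $P_F^c$.

Hence no local minimizer lies in $\Omega_\varepsilon^n$, and Assumption A2 holds. Assumption A1 holds because $B^n$ is compact. □

The potential leads to the following LG phase.

ALGORITHM 4.1.

*Step 0.* Choose $\varepsilon>0$, $c\geqslant1$ and $X\in B^n$.

*Step 1.* If $\|\Phi(x^j)\|\leqslant\varepsilon$ for some $j$, return $x^j$ and stop.

*Step 2.* Choose $i$ with $Q_i(X)=P_F^c(X)$, and put $y=y(X_{-i})$.

*Step 3.* Find $x\in B$ with $T(x,y)\leqslant T(x^i,y)$ and $a(x,y)\geqslant\delta$.

*Step 4.* Replace $x^i$ by $x$ and return to Step 1.

By Lemma 4.1, any local minimizer of $T(\cdot,y)$ on $B$ with value at most $T(x^i,y)$ is acceptable in Step 3. So the algorithm is well-defined.

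COROLLARY 4.1. *If $F\in\mathcal M$ and $c\geqslant c_0$, then Algorithm 4.1 stops after at most $2nR^2c^4+2$ replacements.*

*Proof.* By Lemma 4.2, every replacement that is not followed by termination lowers $P_F^c$ by at least $\delta^2/4$. On $\Omega_\varepsilon^n$, the values of $P_F^c$ lie in an interval of length $nR^2/2+\delta^2/4$. □

## 5. Construction of test problems

Throughout this section, $1\leqslant k\leqslant n-1$. We construct finitely many problems among which one can switch, unnoticed by $k$ sample points, whenever these points approach a solution. We first assign unit vectors to isolated points and then pass to smooth mappings.

Let $\kappa(d)=(1-d^{1/k})_+$ for $d\geqslant0$. This function is convex and nonincreasing. A family $(u_y)_{y\in Y}$ of vectors in $\mathbb{R}^n$, indexed by a finite set $Y\subset\mathbb{R}^n$, is called *coherent* if

$$\|u_y\|=1,\qquad u_y^Ty\geqslant-k,\qquad u_y^Tu_{y'}\geqslant\kappa(\|y-y'\|),\qquad\forall y,y'\in Y. \tag{11}$$

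In particular, a coherent family satisfies

$$\|u_y-u_{y'}\|^2\leqslant2\|y-y'\|^{1/k}. \tag{12}$$

The next lemma is the only place where the inequality $k<n$ is used.

LEMMA 5.1. *A coherent family on at most $k$ points has a coherent extension to any further point.*

*Proof.* Let the family consist of $u_1,\dots,u_m$ at $y_1,\dots,y_m$, where $m\leqslant k$, and let $x$ be a new point. Put

$$d_i=\|x-y_i\|,\qquad\theta_0=\Big(1+\sum_{i=1}^m\frac1{d_i}\Big)^{-1},\qquad\theta_i=\frac{\theta_0}{d_i},\qquad\bar u=\sum_{i=1}^m\theta_iu_i.$$

Then $\theta_0+\theta_1+\dots+\theta_m=1$, so $\|\bar u\|\leqslant1$. Since $u_i^Tx\geqslant-k-d_i$, we have

$$\bar u^Tx\geqslant-k(1-\theta_0)-m\theta_0\geqslant-k. \tag{13}$$

We claim that

$$\bar u^Tu_j\geqslant\kappa(d_j),\qquad j=1,\dots,m. \tag{14}$$

If $d_j\geqslant1$, this holds because all products $u_i^Tu_j$ are nonnegative. Let $d_j<1$ and put $t=d_j^{1/k}$. For $i\neq j$, the triangle inequality and the convexity of $\kappa$ give

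$$u_i^Tu_j\geqslant\kappa(d_j+d_i)\geqslant1-t-\frac{t\,d_i}{k\,d_j}.$$

Using $\theta_id_i=\theta_0=\theta_jd_j=\theta_jt^k$ and $m\leqslant k$, we obtain

$$\begin{aligned}
\bar u^Tu_j&\geqslant\theta_j+(1-\theta_0-\theta_j)(1-t)-\frac{m-1}{k}\,\theta_jt\\
&\geqslant1-t+\theta_jt\Big(\frac1k-t^{k-1}(1-t)\Big).
\end{aligned}$$

The last bracket is nonnegative, since

$$kt^{k-1}(1-t)\leqslant(1+t+\dots+t^{k-1})(1-t)\leqslant1.$$

This proves (14).

As $m<n$, there is a unit vector $w$ orthogonal to $u_1,\dots,u_m$. Choose its sign so that $w^Tx\geqslant0$, and put

$$u_x=\bar u+\sqrt{1-\|\bar u\|^2}\,w.$$

This is a unit vector, and (13) and (14) remain valid with $u_x$ in place of $\bar u$. □

Put $A=4k^{3/2}$. The next lemma supplies the Minty points of the test problems.

LEMMA 5.2. *For every coherent family on a set $Y$ of at most $k$ points, there is $s\in\mathbb{R}^n$ with $\|s\|=A$ and $u_y^T(y-s)\geqslant3k$ for all $y\in Y$.*

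*Proof.* We may assume that $Y\neq\emptyset$. Let $b=\sum_y\mu_yu_y$ be the element of least norm in the convex hull of the $u_y$. Their mutual inner products are nonnegative, so $\|b\|^2\geqslant\sum_y\mu_y^2\geqslant1/k$. Minimality gives $u_y^Tb\geqslant\|b\|^2$. With $s=-Ab/\|b\|$, we get $u_y^T(y-s)\geqslant-k+A/\sqrt k=3k$. □

To obtain finitely many smooth mappings, we interpolate on a fine grid. A sample point then sees many grid nodes, whereas Lemma 5.1 can handle only one vector per sample point. We therefore attach coherent vectors to a few distinguished nodes and keep the values at the other nodes close to them.

Let $M=k\lceil6\sqrt n+1\rceil^n$. Choose $h>0$ so small that

$$7Mh+4AM\omega\leqslant1,\qquad\text{where}\quad\omega:=\sqrt2\,(12Mh)^{1/(2k)}. \tag{15}$$

Let $W$ be a finite set of unit vectors such that every unit vector is within distance $\omega$ of $W$. The *nodes* are the elements of the finite set

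$$\mathcal N=\{p\in(h/\sqrt n)\mathbb{Z}^n\mid\|p\|\leqslant2A+1\}.$$

A set $D\subseteq\mathcal N$ is *sparse* if it can be covered by $k$ closed balls of radius $3h$. A sparse set has at most $M$ elements.

A *record* $\Gamma$ consists of a sparse set $D$, a total order on $D$ which we call age, and vectors $v_p\in W$ for $p\in D$. There are finitely many records. Let $m(p)\leqslant M-1$ be the number of nodes of $D$ older than $p$. A node of $D$ is a *leader* if no older node of $D$ lies at distance at most $6h$ from it. Leaders have two properties.

- There are at most $k$ leaders, since a ball of radius $3h$ contains at most one.
- Every $p\in D$ is within distance $6Mh$ of a leader that is not younger than $p$. To find one, pass repeatedly to an older node at distance at most $6h$.

The record is *admissible* if there is a coherent family $(u_q)$ on its leaders such that every $p\in D$ has a leader $q$, not younger than $p$, with

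$$\|p-q\|\leqslant6Mh,\qquad\|v_p-u_q\|\leqslant(M-m(p))\,\omega. \tag{16}$$

We fix one such $q$ for each $p$ and call it the *guide* of $p$. The empty record is admissible.

LEMMA 5.3. *Let $\Gamma$ be an admissible record with node set $D$.*

*(i) Deleting any node gives an admissible record.*

*(ii) If $p\in\mathcal N\setminus D$ and $D\cup\{p\}$ is sparse, then adding $p$ as the youngest node, with a suitable $v_p\in W$, gives an admissible record.*

*In both cases the vectors at all other nodes are unchanged.*

*Proof.* (i) Delete $p_0$, and let $L$ and $L'$ be the old and new sets of leaders. Every old leader other than $p_0$ remains a leader. Hence $L\cup L'\subseteq L'\cup\{p_0\}$ has at most $k+1$ elements. By Lemma 5.1, the coherent family extends from $L$ to $L\cup L'$, one point at a time. We use its restriction to $L'$.

No number $m(p)$ increases, so a node whose guide was not $p_0$ can keep its guide. Suppose that $p\neq p_0$ had the guide $p_0$. Then $p_0$ was older than $p$, so $m(p)$ decreases by one and the second bound in (16) increases by $\omega$. Choose $q\in L'$, not younger than $p$, with $\|p-q\|\leqslant6Mh$. Then $\|q-p_0\|\leqslant12Mh$, and (12) gives $\|u_q-u_{p_0}\|\leqslant\omega$. Thus $q$ can serve as the new guide of $p$.

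(ii) The old leaders and the old numbers $m(\cdot)$ are unchanged. If $p$ is a leader, extend the coherent family to $p$ by Lemma 5.1. In either case, choose a leader $q$ within distance $6Mh$ of $p$, and choose $v_p\in W$ with $\|v_p-u_q\|\leqslant\omega$. Since $M-m(p)\geqslant1$, condition (16) holds. □

Every point of norm at most $2A$ is within distance $h/2$ of a node. Hence there is a $C^\infty$ partition of unity $\{\chi_p\}_{p\in\mathcal N}\cup\{\chi_\infty\}$ on $\mathbb{R}^n$ with

$$\operatorname{supp}\chi_p\subset\{\xi\mid\|\xi-p\|<h\},\qquad\operatorname{supp}\chi_\infty\subset\{\xi\mid\|\xi\|>2A\}.$$

For each admissible record $\Gamma$, fix a coherent family as in (16) and a point $s$ as in Lemma 5.2. Define

$$E_\Gamma(\xi)=\chi_\infty(\xi)\,\xi+\sum_{p\in D}\chi_p(\xi)\,v_p+\sum_{p\in\mathcal N\setminus D}\chi_p(\xi)\,(\xi-s). \tag{17}$$

Let $o$ be the centre of $B$, and let $\xi(x)=(4A/R)(x-o)$. We put

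$$F_\Gamma(x)=E_\Gamma(\xi(x)),\qquad U_\Gamma=\{x\in\mathbb{R}^n\mid\|\xi(x)-p\|\geqslant2h,\ \forall p\in\mathcal N\setminus D\}.$$

The set $U_\Gamma$ is closed, and the last sum in (17) vanishes at $\xi(x)$ for all $x$ near $U_\Gamma$. We write $\Phi_\Gamma$ for the mapping (2) associated with $F_\Gamma$.

PROPOSITION 5.1. *Let $\Gamma$ be an admissible record.*

*(i) The mapping $F_\Gamma$ is $C^\infty$, and there is $x^*\in\operatorname{int}B$ with*

$$F_\Gamma(x)^T(x-x^*)\geqslant\frac{\|F_\Gamma(x)\|\,\|x-x^*\|}{8\sqrt k}>0,\qquad\forall x\neq x^*. \tag{18}$$

*In particular, $F_\Gamma\in\mathcal M$ and $x^*$ is the only solution of its NCP.*

*(ii) The function $\|\Phi_\Gamma\|$ is bounded away from zero on $U_\Gamma$.*

*(iii) For any points $x^1,\dots,x^j\in\mathbb{R}^n$ with $j\leqslant k$, there is an admissible record $\Gamma'$ such that all $x^i$ lie in $\operatorname{int}U_{\Gamma'}$, and $F_{\Gamma'}=F_\Gamma$ near every $x^i$ that belongs to $U_\Gamma$.*

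*Proof.* (i) Define $x^*$ by $\xi(x^*)=s$. Then $\|x^*-o\|=R/4$, so $x^*\in\operatorname{int}B$. Formula (17) is a convex combination of vectors $b$ of three kinds. We show that each vector with positive weight satisfies

$$b^T(\xi-s)\geqslant\frac{\|b\|\,\|\xi-s\|}{8\sqrt k}. \tag{19}$$

For $b=\xi-s$ this is clear. For $b=\xi$ we have $\|\xi\|>2\|s\|$, and so

$$\xi^T(\xi-s)\geqslant\tfrac12\|\xi\|^2\geqslant\tfrac13\|\xi\|\,\|\xi-s\|>0. \tag{20}$$

For $b=v_p$, let $q$ be the guide of $p$. Since $\|\xi-p\|<h$, we have $\|\xi-q\|\leqslant7Mh$ and $\|\xi-s\|\leqslant3A+2\leqslant4A$. By Lemma 5.2, (15) and (16),

$$\begin{aligned}
v_p^T(\xi-s)&\geqslant u_q^T(q-s)-\|\xi-q\|-\|v_p-u_q\|\,\|\xi-s\|\\
&\geqslant3k-7Mh-4AM\omega\geqslant2k.
\end{aligned} \tag{21}$$

As $2k=4A/(8\sqrt k)$, this proves (19).

For $\xi\neq s$, all vectors $b$ with positive weight are nonzero. Summing (19) with the weights and using the triangle inequality gives (18). A solution $x$ of the NCP satisfies $F_\Gamma(x)^T(x^*-x)\geqslant0$, and hence equals $x^*$.

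(ii) For $x\in U_\Gamma$, only the vectors $\xi$ and $v_p$ occur in (17). By (20) and (21), $\xi(x)\neq s$. So $\Phi_\Gamma$ has no zero on the closed set $U_\Gamma$.

For large $\|x\|$ we have $F_\Gamma(x)=(4A/R)(x-o)$, and some component of $\min\{x,F_\Gamma(x)\}$ has modulus at least one. By (5), $\|\Phi_\Gamma\|$ is bounded away from zero outside a ball. Inside the ball, the assertion follows from compactness.

(iii) Let $D'$ be the set of nodes at distance at most $3h$ from some $\xi(x^i)$. It is sparse. Delete the nodes of $D\setminus D'$ one at a time, and then add those of $D'\setminus D$. Every intermediate set is contained in $D$ or in $D'$, and is therefore sparse. Lemma 5.3 gives an admissible record $\Gamma'$ on $D'$ with the same vectors $v_p$ on $D\cap D'$.

Let $\|\xi(x)-\xi(x^i)\|<h$. Every node outside $D'$ is at distance more than $2h$ from $\xi(x)$, so $x\in U_{\Gamma'}$. Suppose also that $x^i\in U_\Gamma$. A node $p$ with $\chi_p(\xi(x))\neq0$ satisfies $\|p-\xi(x^i)\|<2h$, and hence belongs to $D\cap D'$. By (17), $F_{\Gamma'}(x)=F_\Gamma(x)$. □

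## 6. Necessity of $n$ sample points

The test problems and the tolerance in the next theorem are chosen before the potential.

THEOREM 6.1. *Let $1\leqslant k\leqslant n-1$. There are $\varepsilon_0>0$ and a finite set $\mathcal F\subset\mathcal M$ of $C^\infty$ mappings, each satisfying (18), with the following property. For every $k$-point potential there is $F\in\mathcal F$ for which at least one of the following holds.*

*(a) $P_F$ has a local minimizer all of whose sample points satisfy $\|\Phi(x)\|>\varepsilon_0$.*

*(b) Some level set of $P_F$ contains an unbounded sequence all of whose sample points satisfy $\|\Phi(x)\|>\varepsilon_0$.*

*Proof.* Let $\mathcal F$ consist of the mappings $F_\Gamma$ of all admissible records. By Proposition 5.1(ii) and finiteness, there is $\varepsilon_0>0$ such that $\|\Phi_\Gamma\|>\varepsilon_0$ on $U_\Gamma$ for every admissible $\Gamma$.

Fix a $k$-point potential, and write $P_\Gamma$ and $X_i^\Gamma$ for the objects associated with $F_\Gamma$. Call a pair $(\Gamma,z)$ *safe* if $X_i^\Gamma(z)\in U_\Gamma$ for all $i$.

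We first show that a safe pair exists. Fix $z\in Z$, and let $\Gamma_0$ be the empty record. Suppose that the first $j-1$ sample points of $z$ for $\Gamma_{j-1}$ lie in $U_{\Gamma_{j-1}}$. Apply Proposition 5.1(iii) to $\Gamma_{j-1}$ and the first $j$ sample points, and call the resulting record $\Gamma_j$. The two mappings agree near the first $j-1$ points. By Definition 3.1(i), the first $j$ sample points are unchanged, and they now lie in $U_{\Gamma_j}$. By induction, $(\Gamma_k,z)$ is safe. Put $\ell=P_{\Gamma_k}(z)$.

Assume that (b) fails for every $F\in\mathcal F$. For each admissible $\Gamma$, the set

$$\{z\in Z\mid(\Gamma,z)\text{ is safe},\ P_\Gamma(z)\leqslant\ell\}$$

is then bounded. It is also closed, because $U_\Gamma$ is closed, the $X_i^\Gamma$ are continuous and $P_\Gamma$ is lower semicontinuous. There are finitely many records, so some safe pair $(\Gamma,\bar z)$ minimizes $P_\Gamma(z)$ among all safe pairs.

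Apply Proposition 5.1(iii) to $\Gamma$ and the $k$ sample points of $\bar z$. The resulting mapping $F_{\Gamma'}$ agrees with $F_\Gamma$ near all of them. By Definition 3.1,

$$P_{\Gamma'}(\bar z)=P_\Gamma(\bar z),\qquad X_i^{\Gamma'}(\bar z)=X_i^\Gamma(\bar z)\in\operatorname{int}U_{\Gamma'},\quad i=1,\dots,k.$$

By continuity of the sample points, $(\Gamma',z)$ is safe for all $z\in Z$ near $\bar z$. For these $z$, minimality gives

$$P_{\Gamma'}(z)\geqslant P_\Gamma(\bar z)=P_{\Gamma'}(\bar z).$$

Thus (a) holds for $F_{\Gamma'}$. □

Combining the two bounds gives the main result.

THEOREM 6.2. *Let $n\geqslant2$ and $k\geqslant1$, and let $\psi$ be a continuous NCP function satisfying (5). Let $\mathcal M$ be the class of continuously differentiable mappings with a Minty solution in $[0,R]^n$. A family of $k$-point potentials that globalizes $\mathcal M$ exists if and only if $k\geqslant n$.*

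*Proof.* For $k\geqslant n$, use Theorem 4.1 and repeat a sample point if necessary.

Suppose that such a family exists for some $k<n$. Take $\mathcal F$ and $\varepsilon_0$ from Theorem 6.1. Since $\mathcal F$ is finite, there is one value of $c$ for which Assumptions A1 and A2 hold with $\varepsilon=\varepsilon_0$ for all $F\in\mathcal F$. This excludes both alternatives of Theorem 6.1, a contradiction. □

## 7. Final remarks

The two questions of the introduction are answered as follows.

- The unbounded level sets of the LG potential are not caused by the choice of $\psi$, of $f$ or of the penalty term. For $n\geqslant2$, every one-point potential whose local minimizers yield solutions throughout $\mathcal M$ has an unbounded level set for some smooth problem in $\mathcal M$.
- Bounded level sets and the absence of spurious local minimizers can be obtained together on $\mathcal M$, in the sense of Definition 3.2, with $n$ sample points and not with fewer.

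This does not conflict with the convergence of projection methods, which use few evaluations per step. Their progress is measured by $\|x-x^*\|$, and this quantity cannot be computed from the sampled data.

The proofs give two further statements. First, suppose that the inequality in (4) is strict at all nonsolutions in $B$. By compactness, (6) then holds for large $c$ with $G=F/(1+\|F\|)$, so the potential (9) needs no Jacobians. The test problems belong to this subclass, and its threshold is therefore $n$ for derivative-free potentials as well.

Second, fix $\vartheta>0$ and consider the mappings in $\mathcal M$ with $F(x)^T(x-x^*)\geqslant\vartheta\|F(x)\|\,\|x-x^*\|$. By (18), $k$ sample points are insufficient for this subclass whenever $k\leqslant\min\{n-1,1/(64\vartheta^2)\}$.

The potential (9) serves to show that the lower bound is exact, and we make no claim about its numerical efficiency. It is nonsmooth, and Theorem 4.1 does not exclude critical points in the sense of Clarke at which a descent direction exists. We do not know whether $n$ sample points suffice for a continuously differentiable potential all of whose stationary points contain approximate solutions. We also do not know whether the threshold remains $n$ when the parameter has to be chosen independently of $F$.
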